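\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}eg}
\newcommand{\stay}{\textsc{Stay}}
\newcommand{\skp}{\textsc{Skip}}

\begin{document}
\title{Federated Restless Bandits on a Shared Channel Can Require Linear Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated algorithms for restless multi-armed bandits (RMABs) keep the sensing records at the agents and upload a few counters. This paper shows how much that can cost when neighboring agents sense the same channel realization. We construct a system of three Gilbert--Elliott channels with one unknown parameter. Its $M$ agents form $G$ cells, the agents of a cell are free to sense a shared channel in alternate slots, and messages are delayed by two slots. For every sufficiently long horizon $T$, and every uplink budget $B$ from order $G\log^2T$ up to $GT$ bits, we prove that the minimax regret per agent is $\Theta(\alpha T/\sqrt{B+\alpha^2GT})$. Here $\alpha\le 1/16$ is a known constant of the system. The lower bound covers all interactive protocols, even with an unlimited downlink. Thus, on a fixed system, every protocol with $o(T)$ bits is worse than data pooling by a factor of order $1/\alpha$, which can be arbitrarily large. If $M$ and $G$ are fixed and $\alpha$ decreases suitably with $T$, the Bayesian regret is $O(\log T)$ with pooled data but $\Omega(\sqrt T/\log T)$ with $\sqrt T$ bits. When the agents see independent realizations, the same system has minimax regret $\Theta(\sqrt{T/M})$, and counters attain it.
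\end{abstract}

\section{Introduction}
Opportunistic spectrum access is a standard application of RMABs. Each channel evolves as a Markov chain, a user sees only the channel that it senses, and the transition probabilities must be learned during operation. Tong \emph{et al.} \cite{tong} proposed that $M$ users learn them in a federated way. In their FedTSWI algorithm, the users upload counts, and a server merges the local posteriors and broadcasts a policy. The learning terms of their regret bound scale as $\sqrt{T\log T/M}$. We ask whether a richer uplink could improve this rate.

The answer depends on how the users' observations are related. The analysis of \cite{tong} treats the users as independent given the dynamics. In that case we show that $\sqrt{T/M}$ is unavoidable even if all data are pooled. Nearby users, however, listen to the same primary transmitter and see the same sample path.

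A remark in \cite{tong} suggests why this matters: the useful samples for estimating the dynamics are those taken in consecutive slots. On a shared channel, two consecutive samples may belong to \emph{different users}. Let $\mu$ be the one-step correlation of the channel. A user that senses every second slot observes a chain with correlation $\mu^2$, which says little about a small $\mu$. Two users that sense in alternate slots jointly observe $\mu$ itself. This information appears in neither local posterior. We show that extracting it costs a constant number of bits per sample, whatever protocol is used.

We turn this observation into an RMAB with three channels and one unknown parameter $\mu\in[0,2\alpha]$. There are $G$ independent copies of the shared channel, and messages have a two-slot delay. Under an explicit lower bound on $T$ (Assumption~\ref{as}), the minimax regret per agent with $B$ uplink bits is
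\begin{equation}\label{main}
\Theta\left(\frac{\alpha T}{\sqrt{B+\alpha^2GT}}\right),\qquad 2G\lceil\log_2T\rceil^2\le B\le GT,
\end{equation}
with absolute constants. Counters achieve the rate $\sqrt{T/G}$. No protocol improves its order until $B$ reaches order $\alpha^2GT$, and after that point uploading raw samples is order-optimal. The lower bound needs only a limit on the information that the server receives, so it also applies to differentially private protocols.

\subsection{Related Work}
For a single agent, Ortner \emph{et al.} \cite{ortner} proved regret bounds of order $\sqrt T$, up to logarithms, against the optimal RMAB policy, together with a lower bound of that order. Thompson sampling and low-complexity methods are analyzed in \cite{jung,wanghl}. These works involve no communication. Lancewicki \emph{et al.} \cite{lance} studied cooperating agents whose transitions are driven by common randomness, but they let the agents share all observations.

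For cooperative stochastic bandits, little communication is usually enough. Wang \emph{et al.} \cite{wang} attained near-optimal regret in multi-armed bandits at a cost independent of $T$, and showed that a cost of $\Omega(M)$ is needed. In dimension $d$, Amani \emph{et al.} \cite{amani} proved a lower bound of $\Omega(dM)$ bits, and Salgia and Zhao \cite{salgia} proved one of $\Omega(d\log T)$ uplink bits. Related results for federated reinforcement learning appear in \cite{chi,liang}. As Table~\ref{tab} shows, these bandit lower bounds grow at most logarithmically in $T$. Ours is linear in $T$, although only one number is unknown.

The closest work in technique is that of Hadar \emph{et al.} \cite{hlps}. Building on \cite{lcv}, they showed that two parties holding i.i.d.\ correlated pairs need $\Omega(\epsilon^{-2})$ bits to estimate the correlation within $\epsilon$. Their result is related to the Gap-Hamming bound \cite{cr}. We use their divergence inequality and adapt their idea of shifting the correlation with public coins. Two further steps are needed here. First, our samples form a Markov chain, and each party's own record is already informative. Second, sensing is adaptive, and an agent can pay regret to read its neighbor's slots without communicating.

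\begin{table}[t]
\caption{Communication Needed to Match the Centralized Regret.}
\label{tab}\centering
\begin{tabular}{l|l|l}
\hline
 & \textbf{Model} & \textbf{Lower bound}\\ \hline\hline
Ref.~\cite{wang} & Multi-armed bandit & $\Omega(M)$\\
Ref.~\cite{amani} & Contextual linear bandit & $\Omega(dM)$\\
Ref.~\cite{salgia} & Linear bandit & $\Omega(d\log T)$\\
This work & RMAB of Section~\ref{model}, small $\alpha$ & $\Omega(GT)$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}
Section~\ref{model} defines the system and solves it for known dynamics. Section~\ref{lower} gives the lower bound, and Section~\ref{upper} gives a matching algorithm. Section~\ref{cost} draws the consequences, and Section~\ref{concl} concludes. The longer proofs are in the appendices. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

\section{System Model and Problem Statement}\label{model}
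\subsection{System Model}
As in the case study of \cite{tong}, each channel is a two-state chain with transition probabilities $(\theta_{01},\theta_{11})$, where state $1$ is good. In every slot, each agent selects one channel and observes its state. It earns the rate of that channel if the state is good, and zero otherwise. Selections do not affect the chains, and there are no collisions.

Throughout, $0<\alpha\le1/16$ is known, and $T\ge\max\{10,M\}$ is even. There are three channels.
\begin{itemize}
\item Channel 1 has rate $1$ and $(\theta_{01},\theta_{11})=(1,0)$, so it alternates. The slots in which it is bad for an agent are that agent's \emph{free} slots. The agent is called \emph{odd} or \emph{even} according to their parity, which is known.
\item Channel 2 has rate $(1-\alpha^2)/4$ and is always good.
\item Channel 3 has rate $1/2$ and
\[
(\theta_{01},\theta_{11})=\Big(\frac{1-\mu}2,\frac{1+\mu}2\Big),\qquad \mu\in[0,2\alpha].
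\]
It starts from its stationary law. Its \emph{memory} $\mu$ is the only unknown.
\end{itemize}
We write the state of channel 3 as $X_t=+1$ (good) or $X_t=-1$ (bad). Selecting it pays $(1+X_t)/4$, and $\E[X_{t+\ell}\mid X_t]=\mu^\ell X_t$. Since $\mu\le1/8$, this chain mixes rapidly.

The agents are divided into $G$ cells, each containing at least one odd and one even agent. All agents of a cell see the same realization of channel 3, and different cells see independent realizations. Thus $G=1$ describes one shared channel, and $G=M/2$ describes independent pairs of neighbors. Let $\mathbf X$ be the array of all $GT$ states of channel 3.

\subsection{Federated Protocols}
A protocol may use public randomness $W$, and private randomness at each agent. At the end of every slot, each agent uploads a finite, possibly empty, message. A message spends one slot on the uplink and one on the downlink, and the downlink is otherwise unrestricted. Formally, what an agent selects and uploads in slot $t$ may depend on $W$, its private randomness, its own observations so far, and all uploads of slots up to $t-3$. The \emph{log} $\Pi$ is the array of all uploads.

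\begin{definition}[Budget]\label{budget}
A protocol has budget $B$ if $I(\mathbf X;\Pi\mid W)\le B$ bits whenever it is run on a random array $\mathbf X$ whose entries split into independent groups of size at most two.
\end{definition}

This requirement is weaker than a limit on the number of bits, which strengthens the lower bound. It covers three cases.
\begin{enumerate}
\item A protocol whose log takes at most $2^B$ values for each $W$ has budget $B$. This includes uploading at most $B$ bits on a schedule set by the server, as our algorithm does.
\item Every protocol has budget $GT$, since $\mathbf X$ has $GT$ binary entries. So $B=GT$ means an unlimited uplink.
\item Suppose that for each $W$, changing one entry of $\mathbf X$ changes the probability of any set of logs by a factor of at most $e^\xi$, where $\xi\le1/2$. Such a \emph{$\xi$-differentially private} protocol has budget $12\xi^2GT$.
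\end{enumerate}
For the third case, let $Z_i$ be the independent groups. Then $I(\mathbf X;\Pi\mid W)\le\sum_iI(Z_i;\Pi\mid Z_{-i},W)$. Each term is at most $2\xi(e^{2\xi}-1)\le8\xi^2$ nats, because two laws with likelihood ratio in $[e^{-\eta},e^{\eta}]$ have divergence at most $\eta(e^\eta-1)$ \cite{drv}. Passing from privacy to information in this way follows \cite{mcg}.

\subsection{Regret and the Optimal Policy}
\begin{definition}[Regret]
Let $V_m$ be the expected total reward of agent $m$ under the protocol. Let $V_m^*$ be the largest expected total reward that it can obtain alone when it knows $\mu$. The regret per agent is
\[
\Reg(\mu)=\frac1M\sum_{m=1}^M(V_m^*-V_m).
\]
The \emph{worst-case regret} is its supremum over $\mu\in[0,2\alpha]$. The \emph{Bayesian regret} is its mean under the uniform prior on $[0,2\alpha]$.
\end{definition}

Two rules will matter. Both select channel 1 whenever it is good. The rule \stay{} selects channel 3 in every free slot. The rule \skp{} does the same, except that it selects channel 2 if the agent found channel 3 bad in its previous free slot.

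Consider one agent under any protocol. Let $I_t$ indicate that it selects channel 3 in slot $t$, with $I_t=0$ for $t\le0$. Define
\begin{gather*}
S_t=(1-I_t)\,I_{t-2}\,\mathbf 1\{X_{t-2}=-1\},\\
S=\sum_{t\text{ free}}S_t,\qquad Q=\sum_{t\text{ not free}}I_t,\qquad \Delta=\mu^2-\alpha^2 .
\end{gather*}
Thus $S$ counts skips after a bad observation, and $Q$ counts sensings of channel 3 outside the free slots. Call a free slot $t\ge3$ a \emph{candidate} if $X_{t-2}=-1$. Call a set of candidates \emph{admissible} if it contains no two consecutive free slots. Let $\Gamma$ be the largest size of an admissible set.

\begin{lemma}\label{plan}
\stay{} is optimal for $\mu\le\alpha$, and \skp{} is optimal for $\mu\ge\alpha$. For every protocol and every agent, $S\le\Gamma$, $\E\Gamma\ge T/10$, and
\begin{equation}\label{acct}
V^*-V\ \ge\ \tfrac14\big(\max\{\Delta,0\}\,\E\Gamma-\Delta\,\E S+\E Q\big)\ \ge\ 0 .
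\end{equation}
The first inequality is an equality if the agent follows \stay{} or \skp{} in each slot, however the protocol chooses between them.
\end{lemma}
\begin{proof}See Appendix~\ref{appA}.\end{proof}

\begin{remark}
By \eqref{acct}, a team that knows $\mu$ and communicates without limit cannot beat $V^*$. Communication is therefore useful only for learning. This is the role of the two-slot delay. An instantaneous message would act as an additional sensor, and our lower bound does not cover that case.
\end{remark}

\section{A Regret Lower Bound}\label{lower}
\subsection{Testing a Chain from Interleaved Samples}
Consider two parties, Alice and Bob, who take turns writing messages on a common board. We use the following published inequality.

\begin{lemma}[{\cite[Eq.~(10), from Theorems 4 and 5]{hlps}}]\label{hlps}
Let $(U_i,U_i')$ be finitely many i.i.d.\ pairs of uniform signs with $\E U_iU_i'=\rho$. Alice holds $\mathbf U$ and Bob holds $\mathbf U'$. Let $P^\rho$ be the law of the transcript $\Pi$ of an interactive protocol with private coins. Then
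\[
D(P^\rho\|P^0)\le\rho^2 I(\Pi;\mathbf U,\mathbf U'),
\]
where the information is computed at correlation $\rho$.
\end{lemma}

The next lemma extends this to Markov chains. The budget of a two-party protocol is as in Definition~\ref{budget}, with the transcript in place of the log.

\begin{lemma}\label{chain}
Let $\mathbf X$ consist of $G$ independent stationary chains of length $T$ and memory $\mu$. Alice holds the odd slots, and Bob holds the even slots. They run a protocol of budget $\beta$ with public and private coins. Let $p(\mu)$ be the probability of an event determined by the transcript and the public coins. Then, for $0\le\mu_-\le\mu_+\le1/8$,
\[
|p(\mu_+)-p(\mu_-)|\le(\mu_+-\mu_-)\big(6\sqrt\beta+9\mu_+\sqrt{GT}\big).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{appB}.\end{proof}

In words, the parties can test no better than with $O(\beta+\mu_+^2GT)$ observed one-step transitions.

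\subsection{From Testing to Regret}
Agents can also observe one-step transitions directly, by giving up a slot of channel 1. The following condition makes this too expensive to change the rate.

\begin{assumption}\label{as}
$\alpha^4G^3T\ge M^2\Lambda^2$, where $\Lambda=\log_2(3GT)$.
\end{assumption}

For fixed $\alpha$, $M$ and $G$, it holds for all sufficiently large $T$.

\begin{theorem}\label{lb}
Under Assumption~\ref{as}, every protocol with budget $B\ge0$ on the system of Section~\ref{model} has
\begin{align*}
\text{worst-case regret}&=\Omega\left(\frac{\alpha T}{\sqrt{B+\alpha^2GT}}\right),\\
\text{Bayesian regret}&=\Omega\left(\frac{T}{B+\alpha^2GT}\right).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{appC}.\end{proof}

\section{A Matching Algorithm}\label{upper}
\subsection{Algorithm Description}
Both rules sense channel 3 in at least one of any two consecutive free slots. Hence no exploration is needed, and the server can announce whichever rule the data favor. Algorithm~\ref{alg} does so at the checkpoints $\tau=8,16,32,\dots$ up to a limit $\tau^*$.

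In each cell $g$, fix one odd and one even agent as \emph{reporters}. Let $J^g_t$ indicate that the reporter for whom slot $t$ is free senses channel 3 in that slot. The algorithm has two versions.

\emph{Sample version:} Given $8G\le B\le GT$, set $\tau^*=B/G$. At a checkpoint, each reporter uploads one bit for each of its free slots since the previous checkpoint. The bit is the observed state, or a dummy if the slot was skipped. The server knows the rules in force, so it can recognize the dummies. It computes
\[
Z_\tau=\sum_{g}\sum_{t=1}^{\tau-1}J^g_tJ^g_{t+1}\,(X^g_tX^g_{t+1}-\alpha).
\]
At most $G\tau^*=B$ bits are uploaded.

\emph{Count version:} Set $\tau^*=T$ and use only the odd reporters. After a good observation, a reporter always senses channel 3 again two slots later. At a checkpoint, it uploads how many of these follow-up observations were good and how many were bad. The server computes
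\[
Z_\tau=\sum_g\sum_{t\text{ odd},\ t\le\tau-2}J^g_t\,\mathbf 1\{X^g_t=1\}\,(X^g_{t+2}-\alpha^2).
\]
At most $B_0=2G\lceil\log_2T\rceil^2$ bits are uploaded.

\begin{algorithm}[t]
\caption{Federated Rule Selection}\label{alg}
\begin{algorithmic}[1]
\State All agents begin with \stay{}.
\For{each checkpoint $\tau=8,16,32,\dots$ with $\tau\le\tau^*$}
\State The reporters upload at the end of slot $\tau$.
\State The server announces \skp{} if $Z_\tau>0$, else \stay{}.
\State All agents follow that rule from slot $\tau+3$.
\EndFor
\State The last rule remains in force until slot $T$.
\end{algorithmic}
\end{algorithm}

\subsection{A Regret Upper Bound}
\begin{theorem}\label{ub}
On the system of Section~\ref{model}, the count version has worst-case regret $O(\sqrt{T/G})$. For $8G\le B\le GT$, the sample version has worst-case regret $O(\alpha T/\sqrt B)$ and Bayesian regret $O(T/B+(\log T)/G+\alpha^2)$.
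\end{theorem}
\begin{proof}See Appendix~\ref{appD}.\end{proof}

\section{The Cost of Federation}\label{cost}
\subsection{Shared Channels}
\begin{corollary}\label{c1}
Let Assumption~\ref{as} hold. For $B_0\le B\le GT$, the minimax regret over protocols of budget $B$ is given by \eqref{main}. Moreover, there is an absolute constant $c>0$ such that any protocol whose worst-case regret is within a factor $F$ of the unlimited-uplink optimum needs a budget
\[
B\ \ge\ (c/F^2-\alpha^2)\,GT .
\]
\end{corollary}
\begin{proof}
The better of the two versions matches Theorem~\ref{lb}. At $B=GT$ the optimum is $\Theta(\alpha\sqrt{T/G})$. By Theorem~\ref{lb}, coming within a factor $F$ of it requires $B+\alpha^2GT\ge cGT/F^2$.
\end{proof}

\begin{remark}
Fix $\alpha$, $M$ and $G$, and let $T$ grow. A scheme that uploads a bounded number of counters per agent in each of $\widetilde O(\sqrt T)$ episodes, as FedTSWI is designed to do, has budget $\widetilde O(\sqrt T)$, timing included. In our model its worst-case regret is therefore $\Omega(1/\alpha)$ times that of data pooling. No change of aggregation rule or sensing policy removes this factor. When $G=M/2$ and $\alpha$ is small, removing it takes $\Omega(T)$ bits per agent on average, which is the order of the raw record.
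\end{remark}

\begin{remark}
Under Assumption~\ref{as}, Theorem~\ref{lb} gives every $\xi$-differentially private protocol with $\xi\le 1/2$ a worst-case regret of $\Omega\big(\frac{\alpha}{\alpha+\xi}\sqrt{T/G}\big)$, however many bits it sends. For $\xi\le\alpha$, this is again the rate of the count version.
\end{remark}

Letting $\alpha$ depend on the horizon makes the gap polynomial.

\begin{corollary}\label{c2}
Fix $M$ and $G$, let $T$ be sufficiently large, and set $\alpha^2=M\Lambda/\sqrt{G^3T}$. With constants depending on $M$ and $G$, the optimal Bayesian regret with budget $B$ is
\[
\begin{cases}
\Omega(\sqrt T/\log T),& B\le\sqrt T\log T,\\
\Theta(T/B),&\sqrt T\log T\le B\le T/\log T,\\
O(\log T),& B\ge T/\log T.
\end{cases}
\]
\end{corollary}
\begin{proof}
Assumption~\ref{as} holds with equality, and $\alpha^2GT=\Theta(\sqrt T\log T)$. Apply Theorems~\ref{lb} and~\ref{ub}.
\end{proof}

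\subsection{Independent Channels}
We finally return to the independence assumption of \cite{tong}.

\begin{proposition}\label{ind}
Give every agent its own independent realization of channel 3, and let $\alpha^4MT\ge1$. Then every protocol has worst-case regret $\Omega(\sqrt{T/M})$, even with an unlimited uplink. The count version with every agent as a reporter attains $O(\sqrt{T/M})$ with at most $2M\lceil\log_2T\rceil^2$ bits.
\end{proposition}
\begin{proof}See Appendix~\ref{appE}.\end{proof}

\begin{remark}
For independent agents, the rate $\sqrt{T\log T/M}$ of \cite{tong} can thus be improved in $T$ and $M$ by at most its logarithmic factor. Sharing a channel allows much more. For large $T$, two neighbors that pool their data match the regret order of $1/\alpha^2$ independent agents. With $o(T)$ bits, they have the same regret order as one agent.
\end{remark}

\section{Conclusions and Future Works}\label{concl}
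We determined, up to constants, the trade-off between regret and uplink communication for a three-channel federated RMAB with delayed messages and a long enough horizon. On this system, local counts are order-optimal when the agents are independent. When neighbors share a channel with small memory, most of the information about the dynamics lies between their records. Recovering it requires communication linear in $T$.

Our construction uses agents with the same dynamics but opposite phases on channel 1. It remains open whether such a separation occurs when all agents see the same realization of every channel. We also leave open the exact trade-off for horizons that violate Assumption~\ref{as}.

\appendices
\section{Proof of Lemma~\ref{plan}}\label{appA}
Fix an agent, and extend the chains to slots $t\le0$ as stationary processes. We compare the agent with \stay{}, whose expected reward is $5T/8$, on the same sample path. In a free slot with $I_t=0$, the agent gains at most $(-X_t-\alpha^2)/4$. In a non-free slot it gains nothing, and it loses at least $1/2$ if $I_t=1$. Hence
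\begin{equation}\label{cmp}
V-\frac{5T}8\le\frac14\sum_{t\text{ free}}\E\big[(1-I_t)(-X_t-\alpha^2)\big]-\frac12\E Q .
\end{equation}

Let $\mathcal G_t$ be generated by all coins and all channel states through slot $t-3$. Let $\mathcal F_t$ add the agent's own observations in slots $t-2$ and $t-1$. Because of the delay, $I_{t-2}$ is determined by $\mathcal G_t$, and $I_{t-1}$ is determined by $\mathcal G_t$ and $I_{t-2}X_{t-2}$. Likewise, $I_t$ and $S_t$ are determined by $\mathcal F_t$. The Markov property gives
\[
b_t:=\E[X_t\mid\mathcal F_t]=
\begin{cases}
\mu X_{t-1},&I_{t-1}=1,\\
\mu^2X_{t-2},&I_{t-1}=0,\ I_{t-2}=1,\\
\mu^3X_{t-3},&I_{t-1}=I_{t-2}=0 .
\end{cases}
\]
We claim that
\begin{equation}\label{pt}
(1-I_t)(-b_t-\alpha^2)\le\Delta S_t+I_{t-1}.
\end{equation}
In the first case, the left side is at most $1/8$ and the right side is at least $1-\alpha^2$. In the second case, equality holds if $X_{t-2}=-1$. If instead $X_{t-2}=1$, the left side is nonpositive and the right side is zero. The same is true in the third case, since $\mu^3\le8\alpha^3\le\alpha^2$. As $\sum_{t\text{ free}}I_{t-1}\le Q$, we obtain
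\begin{equation}\label{val}
V\le 5T/8+(\Delta\,\E S-\E Q)/4 .
\end{equation}
If the agent follows one of the two rules in every slot, then $Q=0$ and $1-I_t=S_t$ in all free slots. In that case \eqref{cmp}, \eqref{pt} and \eqref{val} are equalities.

The free slots with $S_t=1$ form an admissible set, so $S\le\Gamma$. The rule \skp{} scans the candidates in order and takes each one that admissibility allows. By induction, its $i$-th slot is no later than the $i$-th slot of any admissible set. Hence $S=\Gamma$ under \skp{}, while $S=0$ under \stay{}. Inequality \eqref{val} also holds for an agent that knows $\mu$. Therefore $V^*=5T/8+\max\{\Delta,0\}\E\Gamma/4$, which gives the optimality claims and \eqref{acct}.

Finally, the expected number of candidates is $(T/2-1)/2$. Taking the first, third, fifth, and so on gives an admissible set. Thus $\E\Gamma\ge(T/2-1)/4\ge T/10$ for $T\ge10$. \hfill$\blacksquare$

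\section{Proof of Lemma~\ref{chain}}\label{appB}
Put $\delta=\mu_+-\mu_-$. Allow the transition from slot $t$ to slot $t+1$ to have a memory that depends on $t \bmod 3$. We move from $\mu_-$ to $\mu_+$ in three steps, changing one residue class at a time. It suffices to show that each step changes the probability of the event by at most
\begin{equation}\label{step}
2\delta\sqrt\beta+3\delta\mu_+\sqrt{GT}.
\end{equation}

Consider the step that changes class $r$. Extend each chain by at most two slots at each end, so that its first and last slots are congruent to $r-1$. The parties ignore the added slots. Every transition preserves the uniform law, so the law of the original slots is unchanged.

Each chain now consists of a uniform first symbol followed by at most $T$ blocks $(x,x',y')=(X_t,X_{t+1},X_{t+2})$ with $t\equiv r$. Given the preceding symbol $y=X_{t-1}$, the laws of a block before and after the step are $P_-$ and $P_+$, where
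\[
P_\pm(x,x',y'|y)=\tfrac18(1+\mu'yx)(1+\mu_\pm xx')(1+\mu''x'y').
\]
Here $\mu',\mu''\in\{\mu_-,\mu_+\}$ do not change in this step. Since $(7/8)^3>1/2$, all entries of $P_\pm$ exceed $1/16$. Define the intermediate kernel
\[
\widetilde P(x,x',y'|y)=P_-(x,x',y'|y)+\delta xx'/8 .
\]

\emph{From $\widetilde P$ to $P_+$:} We have
\[
P_+-\widetilde P=\tfrac{\delta}8\,xx'\big[(1+\mu'yx)(1+\mu''x'y')-1\big],
\]
so $|P_+-\widetilde P|\le3\delta\mu_+/8$. For each $y$, the divergence in nats satisfies
\[
D(\widetilde P\|P_+)\le\chi^2(\widetilde P\|P_+)\le8\cdot16\,(3\delta\mu_+/8)^2=18\delta^2\mu_+^2 .
\]
There are at most $GT$ blocks. By the chain rule and Pinsker's inequality, the two laws of the whole array are within $3\delta\mu_+\sqrt{GT}$ in total variation.

\emph{From $P_-$ to $\widetilde P$:} The function $R=2P_--1/8$ is a probability kernel. Give Alice and Bob one pair $(U_i,U_i')$ of correlation $\rho$ for each block. Using new public coins $W'$, they build the array without communicating. They draw the first symbol of each chain publicly. For each block in turn, they toss a fair public coin.
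\begin{itemize}
\item On tails, they draw the block publicly from $R(\cdot|y)$.
\item On heads, they draw $y'$ publicly and uniformly. Of $x$ and $x'$, the one in an odd slot is set to $U_i$ and the other is set to $U_i'$.
\end{itemize}
The last symbol of each block is public, so the construction can always continue. Each party knows all its own slots. The resulting kernel is
\[
\tfrac12R+\tfrac12\cdot\tfrac18(1+\rho xx')=P_-+\rho xx'/16 .
\]
It equals $P_-$ at $\rho=0$ and $\widetilde P$ at $\rho=2\delta$.

The parties now run the given protocol on this array. Given $W'$, its entries split into independent groups of size at most two. The transcript depends on the pairs only through the array. Thus $I(\Pi;\mathbf U,\mathbf U'\mid W,W')\le\beta$. Apply Lemma~\ref{hlps} for each value of $(W,W')$ and average. The laws of $(W,W',\Pi)$ at $\rho=2\delta$ and $\rho=0$ then have divergence at most $4\delta^2\beta$ bits. By Pinsker's inequality, their total variation distance is at most $2\delta\sqrt\beta$. Adding the two distances gives \eqref{step}. \hfill$\blacksquare$

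\section{Proof of Theorem~\ref{lb}}\label{appC}
\emph{Step 1: two hypotheses.} Let $0<\epsilon\le\alpha$ and $\mu_\pm=\alpha\pm\epsilon$. Then $|\mu_\pm^2-\alpha^2|\ge\alpha\epsilon$. Let $s_\pm$ be the average over agents of $\E S/(T/2)$ under $\mu_\pm$. Let $q$ be the average of $\E Q$ under $\mu_+$. Lemma~\ref{plan} gives
\begin{align*}
\Reg(\mu_+)&\ge\max\Big\{\frac q4,\ \frac{\alpha\epsilon T}8\Big(\frac15-s_+\Big)\Big\},\\
\Reg(\mu_-)&\ge\frac{\alpha\epsilon T}8\,s_- .
\end{align*}
Consequently, if $q\ge\alpha\epsilon T/20$ or $s_+-s_-\le1/10$, then
\begin{equation}\label{two}
\Reg(\mu_+)+\Reg(\mu_-)\ge\alpha\epsilon T/80 .
\end{equation}

Put $\bar B=B+\alpha^2GT$ and $\epsilon_0=1/(1100\sqrt{\bar B})$. Assumption~\ref{as} and $G\le M\le T$ imply
\begin{equation}\label{cons}
\alpha MT\Lambda\le(\alpha^2GT)^{3/2},\quad \Lambda\le\alpha^2GT,\quad \alpha^4GT\ge1 .
\end{equation}
The last inequality gives $\epsilon_0\le\alpha$. We prove \eqref{two} for every $\epsilon\le\epsilon_0$. To do so, we assume $q<\alpha\epsilon T/20$ and show that $s_+-s_-\le1/10$.

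\emph{Step 2: a two-party simulation.} Let $k=\lfloor\alpha\epsilon MT\rfloor$. Alice holds the odd slots of $\mathbf X$ and simulates all odd agents. Bob holds the even slots and simulates all even agents. In each slot they proceed as follows.
\begin{enumerate}
\item Each party computes the selections of its agents.
\item The party that does not hold this slot posts the cells in which one of its agents selects channel 3. Each posted cell is one \emph{request}. If this would bring the total number of requests above $k$, the party aborts instead, and the output is $0$.
\item The other party posts the requested states.
\item Both parties post the uploads of their agents.
\end{enumerate}
Until an abort, this reproduces the federated protocol exactly. If there is no abort, public coins choose a uniform agent and a uniform free slot $t$ of that agent. The party simulating the agent posts $S_t$, which is the output.

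Let $p_\pm$ be the probability of output $1$ under $\mu_\pm$. An abort requires the sum of $Q$ over all agents to be at least $k+1$. By Markov's inequality, this has probability at most $Mq/(k+1)\le1/20$ under $\mu_+$. Hence
\begin{equation}\label{ps}
p_+\ge s_+-1/20,\qquad p_-\le s_- .
\end{equation}

\emph{Step 3: the budget of the simulation.} Let $\Pi$ be the log of the federated protocol, run to the end on the same array and coins. The two-party transcript is determined by $\Pi$ and one further record. That record lists at most $k$ triples (cell, slot, state), and then either the slot of the abort or the output bit. It takes at most
\[
(2GT+1)^k(T+2)\le(3GT)^{k+1}
\]
values. So the simulation has budget $\beta=B+(k+1)\Lambda$. By \eqref{cons}, we have $B+\Lambda\le\bar B$ and $k\Lambda\le\epsilon\bar B^{3/2}\le\bar B$. Thus $\beta\le2\bar B$.

\emph{Step 4: conclusion.} Since $\mu_+\le2\alpha$, Lemma~\ref{chain} yields
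\[
p_+-p_-\le2\epsilon\big(6\sqrt{2\bar B}+18\alpha\sqrt{GT}\big)\le53\epsilon\sqrt{\bar B}\le1/20 .
\]
With \eqref{ps}, this gives $s_+-s_-\le1/10$. So \eqref{two} holds for all $0<\epsilon\le\epsilon_0$.

Taking $\epsilon=\epsilon_0$ shows that the worst-case regret is at least $\alpha\epsilon_0T/160$. Since $\Reg(\mu)\ge0$ for all $\mu$, the Bayesian regret is at least
\[
\frac1{2\alpha}\int_0^{\epsilon_0}\frac{\alpha\epsilon T}{80}\,d\epsilon=\frac{\epsilon_0^2T}{320}.
\]
Substituting the value of $\epsilon_0$ proves both claims. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{ub}}\label{appD}
The regret is zero at $\mu=\alpha$, so let $\epsilon=|\mu-\alpha|>0$. Then $\alpha\epsilon\le|\Delta|\le3\alpha\epsilon$. Call a rule \emph{wrong} if it is not the optimal one in Lemma~\ref{plan}.

\emph{Step 1: the cost of a wrong rule.} The first inequality in \eqref{acct} is an equality for Algorithm~\ref{alg}, and $Q=0$. If $\mu<\alpha$, then $S$ is at most the number of slots governed by \skp{}. If $\mu>\alpha$, the agent's skips form a largest admissible set among the candidates governed by \skp{}, by the induction in Appendix~\ref{appA}. So $\Gamma-S$ is at most the number of slots governed by \stay{}. In both cases,
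\begin{equation}\label{wr}
\Reg(\mu)\le\alpha\epsilon\sum_{t=1}^T\Pr[\text{the rule in slot $t$ is wrong}].
\end{equation}

\emph{Step 2: the error at a checkpoint.} In both versions, $J^g_t$ is determined by the states through slot $t-2$, and $J^g_t+J^g_{t+2}\ge1$. All martingales below are ordered by slot and then by cell.

In the sample version, consider five consecutive slots of a cell. The second or the fourth is sensed, and so is one of that slot's two neighbors. Hence the number $N_\tau$ of terms with $J^g_tJ^g_{t+1}=1$ is at least $G\lfloor(\tau-1)/4\rfloor\ge G\tau/8$. Write $Z_\tau=(\mu-\alpha)N_\tau+Y_\tau$. Given the past, $X^g_tX^g_{t+1}$ has mean $\mu$. So $Y_\tau$ is a sum of at most $G\tau$ martingale differences, each of conditional range at most $2$. By the Azuma--Hoeffding inequality, the announced rule is wrong with probability at most $\exp(-\epsilon^2G\tau/128)$.

In the count version, use the filtration generated by the states in the reporters' free slots, which determine the rules and the reporters' actions. Each reporter has $\tau/2-1$ free slots $t\le\tau-2$ and senses at least $\tau/8$ of them. Each sensed state is good with conditional probability at least $1/4$. Let $N_\tau$ now count these good observations over all reporters. The Azuma--Hoeffding inequality gives
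\[
\Pr[N_\tau<G\tau/64]\le e^{-G\tau/2048}.
\]
Also $Z_\tau=\Delta N_\tau+Y_\tau$, where $Y_\tau$ is again a sum of at most $G\tau$ martingale differences of range at most $2$. The rule is therefore wrong with probability at most $e^{-G\tau/2048}+e^{-\alpha^2\epsilon^2G\tau/8192}$.

In both versions, the error probability is at most $2\exp(-\kappa\epsilon^2\tau/2^{13})$. Here $\kappa=G$ for the sample version and $\kappa=\alpha^2G$ for the count version.

\emph{Step 3: summation.} The rule in a slot $t\ge11$ comes from a checkpoint $\tau\ge\min\{t,\tau^*\}/4$. With $w_t=\kappa\min\{t,\tau^*\}/2^{15}$, inequality \eqref{wr} gives
\begin{equation}\label{sum}
\Reg(\mu)\le\alpha\epsilon\Big(10+2\sum_{t=1}^Te^{-w_t\epsilon^2}\Big).
\end{equation}
Since $2\epsilon e^{-w\epsilon^2}\le w^{-1/2}$, the worst-case regret is at most
\[
10\alpha^2+\alpha\sum_{t=1}^Tw_t^{-1/2}=O\big(\alpha T/\sqrt{\kappa\tau^*}\big),
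\]
where we used $\tau^*\le T$ and $\kappa\tau^*\le T^2$. The product $\kappa\tau^*$ equals $B$ for the sample version and $\alpha^2GT$ for the count version. This proves both worst-case bounds.

Averaging \eqref{sum} over the prior gives at most
\[
5\alpha^2+\sum_{t=1}^T\frac1{w_t}=O\Big(\alpha^2+\frac{\log T}\kappa+\frac T{\kappa\tau^*}\Big),
\]
which is the Bayesian bound for the sample version. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{ind}}\label{appE}
Neither Lemma~\ref{plan} nor Step 1 of Appendix~\ref{appC} uses the sharing of channels. Take $\epsilon=1/(100\alpha\sqrt{MT})$, which is at most $\alpha$. As before, we may assume $q<\alpha\epsilon T/20$ and must show $s_+-s_-\le1/10$.

Condition on the coins and on all earlier observations of all agents. An agent's first observation of channel 3 is uniform. Each later one has mean $\mu^\ell x$, where $x$ is that agent's previous observation of channel 3, made $\ell$ slots earlier. The $\chi^2$ bound shows that its divergence between $\mu_+$ and $\mu_-$ is at most $2(\mu_+^\ell-\mu_-^\ell)^2$ nats.

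For $\ell=1$, this is $8\epsilon^2$, and an agent makes at most $2Q$ such observations. For $\ell\ge2$,
\[
\mu_+^\ell-\mu_-^\ell\le2\epsilon\,\ell(2\alpha)^{\ell-1}\le8\alpha\epsilon .
\]
By the chain rule, the divergence between the two laws of the entire history is at most
\[
16\epsilon^2Mq+128\alpha^2\epsilon^2MT\le129\alpha^2\epsilon^2MT=0.0129 .
\]
Pinsker's inequality gives $s_+-s_-\le1/10$. By \eqref{two}, the worst-case regret is at least $\sqrt{T/M}/16000$.

For the upper bound, every agent reports the counts from its own free slots. The reporters observe $M$ independent chains. The analysis of the count version in Appendix~\ref{appD} then applies with $M$ in place of $G$. \hfill$\blacksquare$

\end{document}
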